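# The Price of Blending: Tight Risk Bounds for Learning and Predicting at Different Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Blending of learning and inference (Hazan et al., 2012) trains a structured predictor by minimizing a region-wise upper bound on the extended log-loss at a temperature $\epsilon$. In this paper we determine the worst-case Hamming risk of the learned predictor up to constant factors. Suppose that the features can express a baseline with error rate $\alpha$, that regions have bounded size and overlap, and that prediction uses temperature $\tau$. For $\tau<\epsilon$, which includes MAP prediction, the worst-case risk is of order $\alpha\log(1/\alpha)/\log\log(1/\alpha)$. For $\tau=\epsilon$ it is of order $\alpha$. For $\tau>\epsilon$ it is of order $\alpha^{\epsilon/\tau}/\log(1/\alpha)$. The upper bounds hold on all graphs, however loose the relaxation. The lower bounds hold for well specified models on trees of degree three, with unlimited data, for all admissible covering numbers. We also prove that exact learning followed by MAP prediction has risk $O(\alpha)$ on every graph of bounded degree. The decomposition that permits blending therefore costs an unbounded factor in accuracy, and predicting at the learning temperature removes this cost.

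## 1. Introduction

A structured predictor assigns many dependent labels at once, and it is judged by how many of them are wrong. Its parameters are usually learned with a convex surrogate for this count. On a general graph the surrogate is itself intractable, so it is replaced by a further upper bound.

Hazan, Schwing, McAllester and Urtasun (2012) give a particularly convenient bound. They start from the extended log-loss, whose temperature $\epsilon$ interpolates between structured SVMs and CRFs, and they bound it by a sum of region losses with nonnegative covering numbers. The sum is jointly convex in the parameters and the messages, so the two can be updated in any order.

Their convergence theorem concerns the value of this bound. It leaves open how accurate the minimizer is, and whether better covering numbers or larger regions would improve it. Their denoising experiments (Section 4.1 there) also show an asymmetry: predicting below the learning temperature does little harm, and predicting above it does a great deal.

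In this paper we settle the worst-case form of these questions for the Hamming loss. We compare the learned predictor with any baseline that the features can express. This may be the noisy input image, a unary classifier, or the Bayes predictor when the features are rich enough. If the baseline errs on a fraction $\alpha$ of the variables, then for fixed temperatures and $\alpha\to0$ we obtain the following.

| Learning objective | Prediction | Worst-case risk |
|---|---|---|
| decomposed | colder, $0\le\tau<\epsilon$ | $\Theta\big(\alpha\log(1/\alpha)/\log\log(1/\alpha)\big)$ |
| decomposed | matched, $\tau=\epsilon$ | $\Theta(\alpha)$ |
| decomposed | hotter, $\tau>\epsilon$ | $\Theta\big(\alpha^{\epsilon/\tau}/\log(1/\alpha)\big)$ |
| exact, bounded degree | MAP | $\Theta(\alpha)$ |

The first two rows follow from one formula that is tight uniformly in $\epsilon$, $\tau$ and $\alpha$. The standard argument, which bounds the task loss by the surrogate, gives $O(\alpha\log(1/\alpha))$ in the first and last rows. We improve it in both cases, and the two answers differ. On trees with $n$ variables, where exact inference is easy, MAP prediction after blending is worse than after exact learning by a factor $\Omega(\log n/\log\log n)$.

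Section 2 sets up the learning program and the prediction rules. Section 3 derives the upper bounds from a single comparison inequality, and Section 4 constructs the trees that match them. Section 5 treats exact learning. Section 6 determines what changes for binary labels. We discuss earlier work in Section 7 and conclude in Section 8.

## 2. Background

Labels are vectors $y\in\{0,\dots,q-1\}^n$, and $\ell(y,\hat y)$ is the Hamming distance. Pairs $(x,y)$ are drawn from a distribution on a finite set. The risk of a predictor $f$ is $R(f)=\mathbb E\,\ell(y,f(x))/n$. Logarithms are natural.

### 2.1 The decomposed loss

We consider region graphs that contain all singletons, and in which every singleton $\{i\}\subset r$ is a descendant of $r$. A region graph with covering numbers $c_r>0$ is a *$(k,\kappa)$-cover* if each region has at most $k$ variables and

$$1\le\sum_{r\ni i}c_r\le\kappa\qquad\text{for every } i .$$

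The basic blending algorithm uses $c_r=1$. On a pairwise model of degree three this is a $(2,4)$-cover.

Let $\mathcal B$ be the polytope of beliefs $b=(b_r)$ that satisfy the marginalization constraints. We identify a labeling with its point-mass beliefs. The loss extends linearly to beliefs as $\ell(y,b)=\langle\ell_y,b\rangle=\sum_i(1-b_i(y_i))$, and it satisfies $\ell(y,b)\le\ell(y,y')+\ell(y',b)$. Define

$$H(s,b)=-\sum_r c_r\sum_z s_r(z)\log b_r(z),\qquad H(b)=H(b,b),\qquad \mathrm{KL}(s,b)=H(s,b)-H(s),$$

$$\Phi_\epsilon(\theta)=\max_{b\in\mathcal B}\ \langle\theta,b\rangle+\epsilon H(b).$$

The features determine region scores $\theta_x$ that are linear in the parameters $w$. Fix $\epsilon>0$. By the duality in Sections 5 and 6 of Hazan et al. (2012), minimizing their sum of region losses over the messages leaves the objective

$$F(w)=\mathbb E\big[\Phi_\epsilon(\theta_x+\ell_y)-\langle\theta_x,y\rangle\big].$$

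Each term is nonnegative, since $b=y$ is feasible. We write $b_{x,y}$ for the maximizer in $\Phi_\epsilon(\theta_x+\ell_y)$. The following reparametrization identity is standard.

**Lemma 1.** *Let $\epsilon>0$ and let $b$ attain $\Phi_\epsilon(\theta)$. Then $b$ is strictly positive, and for every $s\in\mathcal B$,*

$$\langle\theta,s\rangle+\epsilon H(s,b)=\Phi_\epsilon(\theta).$$

**Proof:** The uniform beliefs lie in $\mathcal B$ and the entropy has infinite slope at zero, so $b$ is positive. The derivative at $b$ in the direction $s-b$ therefore vanishes. This derivative is $\langle\theta,s-b\rangle+\epsilon H(s,b)-\epsilon H(b)$. ∎

We also use an elementary entropy bound. If a distribution $\pi$ on at most $Q$ outcomes gives one of them mass $1-a$, then

$$H(\pi)\le a\log(eQ/a). \tag{1}$$

The right side is concave and increasing in $a\in[0,1]$.

### 2.2 Learning, prediction and baselines

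A *minimizing sequence* is a sequence $w^\nu$ with $F(w^\nu)\to\inf F$. Suppose that distributions $p^\nu$ converge to the true one and that $C_\nu\to0$. Then the minimizers of $F_{p^\nu}(w)+\frac{C_\nu}2\|w\|^2$ form a minimizing sequence. Indeed, nonnegativity gives $F\le(1+o(1))F_{p^\nu}$ uniformly in $w$, and $F_{p^\nu}(w)\to F(w)$ for each fixed $w$.

The blending program adds $\frac C2\|w\|^2$ to a sum over the training set. Hence, for every fixed $C>0$, its solutions on growing i.i.d. samples almost surely form a minimizing sequence. Since $H$ is strongly concave, $F$ has a Lipschitz gradient, and so $\nabla F(w^\nu)\to0$.

To *predict at temperature* $\tau\ge0$, take a maximizer $s_x$ of $\Phi_\tau(\theta_x)$ and output

$$\hat y^\tau_i(x)\in\arg\max_z\, s_{x,i}(z).$$

Ties are broken arbitrarily. For $\tau=0$ this rounds the linear programming relaxation. We also treat the MAP rule $y_w(x)\in\arg\max_{\hat y}\langle\theta_x,\hat y\rangle$. Any label other than the predicted one has belief at most $1/2$, so

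$$\ell(y,\hat y^\tau)\le2\,\ell(y,s_x). \tag{2}$$

A predictor $h$ is a *baseline* if some parameter vector $v$ gives the scores $-\ell_{h(x)}$ for every $x$. This holds, for example, if the agreement with $h$ is one of the features. The derivative of $F$ along $v$ is $n(R(h)-\mu(w))$, where

$$\mu(w)=\mathbb E\,\ell(h(x),b_{x,y})/n .$$

Thus $\mu(w^\nu)\to R(h)$ along every minimizing sequence. Our bounds are continuous in $\alpha$. When proving an upper bound under the hypothesis $R(h)\le\alpha$, we may therefore enlarge $\alpha$ slightly and assume

$$R(h)\le\alpha,\qquad\mu(w)\le\alpha. \tag{3}$$

Throughout, $0<\alpha<1/e$ and $\Lambda=\log(1/\alpha)$.

## 3. Risk upper bounds

Moment matching keeps the loss-augmented beliefs close to the baseline. The next lemma transfers this information to the beliefs used for prediction.

**Lemma 2.** *Assume (3). For every $\tau\ge0$,*

$$\mathbb E\big[\ell(y,s_x)+\epsilon H(s_x,b_{x,y})-\tau H(s_x)\big]\le2\alpha n+(\epsilon-\tau)\,\mathbb E H(b_{x,y}). \tag{4}$$

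*For $\tau\le\epsilon$, consequently,*

$$\mathbb E\big[\ell(y,s_x)+\epsilon\,\mathrm{KL}(s_x,b_{x,y})\big]\le\alpha n\big(2+(\epsilon-\tau)\kappa\log(eq/\alpha)\big). \tag{5}$$

*Moreover, $\inf F\le\alpha n(2+\epsilon\kappa\log(eq/\alpha))$. Whenever $F(w)$ obeys this bound, (5) holds with $\tau=0$ and $s_x=y_w(x)$.*

**Proof:** Drop the subscripts. Lemma 1 and the optimality of $s$ give

$$\langle\theta,s\rangle+\ell(y,s)+\epsilon H(s,b)=\langle\theta,b\rangle+\ell(y,b)+\epsilon H(b),$$

$$\langle\theta,s\rangle+\tau H(s)\ge\langle\theta,b\rangle+\tau H(b).$$

Subtract, and use $\mathbb E\,\ell(y,b)\le\mathbb E\,\ell(y,h)+\mathbb E\,\ell(h,b)\le2\alpha n$. This proves (4).

Put $a_i=1-b_i(h_i)$. Subadditivity of entropy and (1) give

$$H(b)\le\kappa\sum_i a_i\log(eq/a_i). \tag{6}$$

By Jensen's inequality, $\mathbb EH(b)\le\kappa\alpha n\log(eq/\alpha)$. For $\tau\le\epsilon$ we have $\epsilon H(s,b)-\tau H(s)\ge\epsilon\,\mathrm{KL}(s,b)$, and (5) follows.

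To bound $\inf F$, take $w=\lambda v$ with $\lambda=1+\epsilon\kappa\log(q/\alpha)$. The triangle inequality and (6), which holds for every $b\in\mathcal B$, show that

$$\Phi_\epsilon(\theta_x+\ell_y)\le\ell(y,h)+\epsilon\kappa\sum_i\max_{a_i}\,a_i\log(e\alpha/a_i)=\ell(y,h)+\epsilon\kappa\alpha n .$$

Hence $F(\lambda v)\le(1+\lambda)\alpha n+\epsilon\kappa\alpha n$, as claimed.

Finally, $s=y_w(x)$ satisfies $H(s)=0$ and $\langle\theta,s\rangle\ge\langle\theta,y\rangle$. By Lemma 1,

$$\ell(y,s)+\epsilon\,\mathrm{KL}(s,b)\le\Phi_\epsilon(\theta+\ell_y)-\langle\theta,y\rangle,$$

and the right side has expectation $F(w)$. ∎

The usual surrogate argument discards the divergence in (5). Keeping it gives the sharp rate. For $0\le\tau\le\epsilon$, let $T\ge1$ be the unique solution of

$$T(1+\epsilon\log T)=1+(\epsilon-\tau)\log(1/\alpha). \tag{7}$$

Then $T=1$ for $\tau=\epsilon$. For fixed $\tau<\epsilon$, we have $T\sim(1-\tau/\epsilon)\Lambda/\log\Lambda$ as $\alpha\to0$.

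**Theorem 3.** *Consider a $(k,\kappa)$-cover, a baseline with $R(h)\le\alpha$, and a minimizing sequence. For $0\le\tau\le\epsilon$,*

$$\limsup R(\hat y^\tau)\le3k\kappa(2+\log q)\,\alpha T .$$

*The bound for $\tau=0$ also holds for $y_w$. For $\tau=\epsilon$ we have $\limsup R(\hat y^\epsilon)\le4\alpha$, regardless of $k$, $\kappa$, $q$ and $\epsilon$.*

**Proof:** The last claim follows from (2) and (5). For the others we use only (5), which by Lemma 2 also covers $y_w$.

Draw $(x,y)$ and a uniform index $i$. Let $A$ be the event $\hat y_i\ne h_i$, let $\rho=\Pr(A)$, and put $a=1-b_i(h_i)$, so that $\mathbb Ea\le\alpha$. Marginalization does not increase divergence, so the covering condition gives

$$\mathrm{KL}(s,b)\ge\frac1k\sum_i\mathrm{KL}(s_i\|b_i).$$

On $A$ we have $s_i(h_i)\le1/2$, hence $\mathrm{KL}(s_i\|b_i)\ge\frac12\log(1/a)-\log2$. Since $\mathbb E[a\mid A]\le\alpha/\rho$, Jensen's inequality yields

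$$\frac1n\,\mathbb E\,\mathrm{KL}(s,b)\ge\frac{\rho}{2k}\log\frac{\rho}{4\alpha}.$$

By (2), $\mathbb E\,\ell(y,s)/n\ge(\rho-\alpha)/2$. Set $u=\rho/(4\alpha)$. Since $\Lambda\ge1$, inequality (5) implies

$$2u+\frac{2\epsilon}k\,u\log u\le\frac52+\kappa(2+\log q)(\epsilon-\tau)\Lambda .$$

Let $B=k\kappa(2+\log q)/2$, so that $B\ge5k/4$, and let $g(u)=u(1+\epsilon\log u)$. If $u\ge1$, the last display gives $g(u)\le Bg(T)\le g(BT)$. Thus $u\le BT$ in all cases, and $R(\hat y)\le\alpha+\rho\le5B\alpha T$. ∎

When prediction is hotter than learning, the entropy of $s_x$ enters (4) with the unfavorable sign. We control it one region at a time.

**Theorem 4.** *Fix $\tau>\epsilon$. Under the hypotheses of Theorem 3, as $\alpha\to0$,*

$$\limsup R(\hat y^\tau)=O\big(\alpha^{\epsilon/\tau}/\log(1/\alpha)\big),$$

*with a constant that depends only on $\epsilon,\tau,k,\kappa,q$.*

**Proof:** Put $Q=q^k$, $a_r=1-b_r(h_r)$ and $\beta_r=1-s_r(h_r)$. Define

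$$f_r=-\epsilon\sum_zs_r(z)\log b_r(z)-\tau H(s_r).$$

By (4), $\mathbb E\sum_rc_rf_r\le2\alpha n$. Every assignment other than $h_r$ has $b_r$-probability at most $a_r$. Together with (1), this gives

$$f_r\ge\epsilon\beta_r\log\frac1{a_r}-\tau\beta_r\log\frac{eQ}{\beta_r}\ge-\tau Q\,a_r^{\epsilon/\tau},$$

where the last step minimizes over $\beta_r\ge0$.

We have $\sum_rc_r\le\kappa n$. Since $a_r\le\sum_{i\in r}a_i$, we also have $\mathbb E\sum_rc_ra_r\le\kappa\alpha n$. By Hölder's inequality, the nonnegative numbers $g_r=f_r+\tau Qa_r^{\epsilon/\tau}$ satisfy

$$\mathbb E\sum_rc_rg_r\le(2+\tau Q\kappa)\,\alpha^{\epsilon/\tau}n .$$

Let $\sigma=(1-\epsilon/\tau)/2$. If $\beta_r\ge1/2$ and $a_r\le\alpha^\sigma$, then for small $\alpha$,

$$g_r\ge\epsilon\sigma\Lambda/2-\tau\log Q\ge\epsilon\sigma\Lambda/4 .$$

Applying Markov's inequality to $g_r$ and to $a_r$, we obtain

$$\frac1n\,\mathbb E\sum_rc_r\mathbf 1[\beta_r\ge\tfrac12]\le\frac{4(2+\tau Q\kappa)\,\alpha^{\epsilon/\tau}}{\epsilon\sigma\Lambda}+\kappa\alpha^{1-\sigma}.$$

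If $\hat y_i\ne h_i$, then $\beta_r\ge1/2$ for every $r\ni i$. Therefore $\ell(h,\hat y)\le k\sum_rc_r\mathbf 1[\beta_r\ge1/2]$. The theorem follows because $R(\hat y)\le\alpha+\mathbb E\,\ell(h,\hat y)/n$ and $1-\sigma>\epsilon/\tau$. ∎

## 4. Lower bounds on trees

Positive covering numbers count the entropy of a random choice once for every region that records it. Our examples make one choice among $L$ alternatives and record it along a long path. The learned scores compensate for this inflated entropy at temperature $\epsilon$. At any other temperature the compensation is wrong, and the error flips a second path of variables.

### 4.1 The construction

Take integers $m\ge2$ and $M\ge1$, and put $L=2^m$ and $N=m^2$. The tree has three parts:

- At the top is a *stem*, a path of $M$ vertices.
- Below it hangs a complete binary tree of $L-1$ *switches*, in $m$ levels.
- Each bottom switch has two children. Each of these $L$ children is the first vertex of a *tail*, a path of $N$ vertices.

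The maximum degree is three. If $M\le LN$, then $LN\le n\le3LN$.

Let $y^0$ be the all-zero labeling. For $1\le j\le L$, the labeling $y^j$ equals $1$ on the stem and on tail $j$. On each switch above tail $j$ it equals $1$ or $2$, according to whether the tail lies to the left or to the right. It is zero elsewhere. Thus

$$\ell(y^0,y^j)=D:=M+m+N .$$

There is a single input. The label equals $y^j$ with probability $p_j>0$, where $p_1=\dots=p_L$. This distribution is Markov with respect to the tree.

We allow *any* $(k,\kappa)$-cover whose regions include the edges of the tree. The features are the indicators of all assignments to all regions. Hence $w=\theta$, and the Bayes predictor is a baseline.

For a distribution $t$ on $\{0,\dots,L\}$, write $b[t]=\sum_jt_jy^j\in\mathcal B$. Let $K_j$ be the sum of $c_r$ over the regions that meet tail $j$. The covering condition gives

$$N/k\le K_j\le\kappa N .$$

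**Lemma 5.** *Let $t,t'$ be distributions on $\{0,\dots,L\}$, and put $\xi=1-t_0$.*

*(a) If $b\in\mathcal B$ and each $b_r$ is supported on $\{y^0_r,\dots,y^L_r\}$, then $b=b[t'']$ for some distribution $t''$.*

*(b) $H(y^0,b[t])\le\kappa D\log(1/t_0)$.*

*(c) $H(b[t'],b[t])\ge\sum_{j\ge1}K_jt'_j\log(1/t_j)$.*

*(d) $H(b[t])\le\sum_{j\ge1}K_jt_j\log(1/t_j)+\kappa\xi\big(2N+(M+m)\log(e/\xi)\big)$. The last term is at most $2\kappa D$.*

**Proof:** (a) Let $t''_j$ be the belief in label $1$ at the first vertex of tail $j$, and let $t''_0$ be the belief in label $0$ at the top switch. The supports on the edges force three facts. Labels agree along the stem and along each tail. The stem is nonzero exactly when the top switch is nonzero. A switch has label $1$, respectively $2$, exactly when its left, respectively right, child is nonzero. Hence $t''$ is a distribution, and $b$ has the same singleton marginals as $b[t'']$.

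It remains to see that these marginals determine $b_r$. A nonzero restriction $z=y^j_r$ is determined by its lowest nonzero vertex $i\in r$ together with $z_i$. Any other supported restriction with label $z_i$ at $i$ has its lowest nonzero vertex strictly below $i$. So $b_r(z)$ equals $b_i(z_i)$ minus the masses of those restrictions, and we conclude by induction from the bottom of the tree.

(b) We may assume $0<t_0<1$. The number $\pi_r=b[t]_r(y^0_r)$ lies in $[t_0,1]$. By convexity, $\log(1/\pi_r)\le(1-\pi_r)\log(1/t_0)/\xi$. Also,

$$\sum_rc_r(1-\pi_r)=\sum_{j\ge1}t_j\sum_{r:\,y^j_r\ne y^0_r}c_r\le\xi\kappa D .$$

(c) If $r$ meets tail $j$, then $b[t]_r(y^j_r)=t_j$. Thus $H(y^j,b[t])\ge K_j\log(1/t_j)$. Average over $j\sim t'$.

(d) Draw $y^j$ with $j\sim t$. Its restriction to $r$ is a function of the common label of the stem if $r$ meets it, the common label of each tail that $r$ meets, and the labels of the switches in $r$. We apply subadditivity and sum over regions.

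Tail $j$ contributes at most $K_jt_j\log(e/t_j)$, and $\sum_jK_jt_j\le\kappa N\xi$. The stem contributes at most $\kappa M\xi\log(e/\xi)$. In one level of switches there are at most $L$ probabilities of nonzero labels, and they sum to $\xi$. That level therefore contributes at most $\kappa\xi\log(eL/\xi)$. Add these bounds and use $m\log L\le N$. The last assertion follows from $\xi\log(e/\xi)\le1$. ∎

Note that $\ell_y$ is added to the scores before the messages are optimized, so the messages depend on the training label. The next lemma lets us avoid solving for them.

**Lemma 6.** *Take a minimizing sequence and any $\tau\ge0$. Every subsequence has a further subsequence along which the prediction beliefs converge to some $b[t]$, and the loss-augmented beliefs of each $y\in\{y^0,\dots,y^L\}$ converge to some $b[t^y]$. These limits satisfy $\mathbb E_y\,t^y=p$. Whenever $t^y_0>0$,*

$$\epsilon\sum_{j\ge1}K_jt_j\log\frac1{t^y_j}\le\tau H(b[t])+D+\epsilon\kappa D\log\frac1{t^y_0}. \tag{8}$$

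*For $\tau=0$ the same holds with $y_w$ in place of the prediction beliefs.*

**Proof:** By compactness, we may assume that all these beliefs converge. The gradient of $F$ is $\mathbb E_y\,b_y-b[p]$, and it tends to zero. So each limit of $b_y$ satisfies the support condition of Lemma 5(a). It equals some $b[t^y]$, and $\mathbb E_y\,t^y=p$.

Fix $y$ with $t^y_0>0$, which exists because $p_0>0$. The prediction $s$ satisfies $\langle\theta,s\rangle+\tau H(s)\ge\langle\theta,y^0\rangle$, and so does $y_w$ when $\tau=0$. Applying Lemma 1 at $s$ and at $y^0$ gives

$$\epsilon H(s,b_y)\le\tau H(s)+\ell(y,y^0)-\ell(y,s)+\epsilon H(y^0,b_y).$$

The right side converges to a finite limit, and the left side is lower semicontinuous. Hence the inequality holds in the limit. In particular the limit of $s$ is supported within the support of $b[t^y]$, so it equals some $b[t]$. Now use $\ell(y,y^0)\le D$ and parts (b) and (c) of Lemma 5. ∎

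### 4.2 Colder prediction

**Theorem 7.** *Let $q\ge3$, $k\ge2$, $\kappa\ge1$ and $0\le\tau\le\epsilon$. For every $\alpha<1/e$ there are a tree and a distribution as above, with Bayes risk at most $\alpha$, such that every $(k,\kappa)$-cover containing the edges and every minimizing sequence satisfy*

$$\liminf R(\hat y^\tau)\ge\frac{\alpha T}{5000\,k\kappa}.$$

*For $\tau=0$ the same bound holds for $y_w$.*

**Proof:** Choose $L=2^m$ with $3/\alpha\le L<6/\alpha$. Then $\log L\ge\Lambda$. If $M\le LN$, then also $n\le18N/\alpha$.

The predictor that equals $1$ on the stem and $0$ elsewhere has expected loss at most $p_0M+2N$. So the Bayes risk is at most $3/L\le\alpha$ whenever $p_0M\le N$.

Suppose first that $T<128k\kappa$. Take $M=1$ and $p_0=1/2$. The tails alone force every predictor to have risk at least $N/(2n)\ge\alpha/36$, which suffices.

Now suppose that $T\ge128k\kappa$. Take

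$$p_0=1/T,\qquad M=N\lfloor T/(64k\kappa)\rfloor .$$

Equation (7) implies $T\log T\le\Lambda$, so $T\le1/\alpha$ and $M\le LN$. Also,

$$p_0M\le N,\qquad \frac{NT}{128k\kappa}\le M\le D\le\frac{NT}{32k\kappa}.$$

Consider any limit from Lemma 6, and let $A=\{y:t^y_0\ge1/(2T)\}$. Since $\mathbb E\,t^y_0=1/T$, we have $\Pr(A)\ge1/(2T)$. Hence $\mathbb E[t^y_j\mid A]\le2T/L$ for every $j\ge1$.

Put $S=\sum_{j\ge1}K_jt_j$, so that $(1-t_0)N/k\le S\le\kappa D$. Lemma 5(d) and the inequality $t_j\log(1/t_j)\le t_j\log L+1/L$ give

$$H(b[t])\le S\log L+3\kappa D .$$

Average (8) over $y$ conditioned on $A$, and apply Jensen's inequality:

$$\epsilon S\log\frac L{2T}\le\tau(S\log L+3\kappa D)+D+\epsilon\kappa D\log(2T).$$

Since $\tau\le\epsilon$, $S\le\kappa D$ and $T\ge128$, this yields

$$(\epsilon-\tau)S\log L\le\kappa D\big(1+3\epsilon+2\epsilon\log(2T)\big)\le4\kappa D(1+\epsilon\log T).$$

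By (7), $(\epsilon-\tau)\log L\ge T(1+\epsilon\log T)/2$. Therefore

$$1-t_0\le\frac{kS}N\le\frac{8k\kappa D}{NT}\le\frac14 .$$

This holds for every limit, so the prediction is eventually $y^0$. Its risk is

$$\frac{(1-p_0)D}n\ge\frac M{2n}\ge\frac{\alpha T}{4608\,k\kappa}. \qquad ∎$$

### 4.3 Hotter prediction

We now make $y^0$ the common labeling. The entropy of the tails then draws a hot predictor away from it.

**Theorem 8.** *Fix $q\ge3$, $k\ge2$, $\kappa\ge1$ and $\tau>\epsilon$. There is $c>0$ such that the following holds for all small $\alpha$. There are a tree and a distribution as above, with Bayes risk at most $\alpha$, such that every $(k,\kappa)$-cover containing the edges and every minimizing sequence satisfy*

$$\liminf R(\hat y^\tau)\ge c\,\alpha^{\epsilon/\tau}/\log(1/\alpha).$$

**Proof:** Define the constant $A$ by $\log A=k(4+8\tau\kappa)/\epsilon$. Let $L=2^m$ be the least power of two with $2AL^{-\tau/\epsilon}\le\alpha$. Take

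$$M=m,\qquad 1-p_0=\eta:=AL^{1-\tau/\epsilon}.$$

For small $\alpha$ we have $\eta\le1/2$ and $D\le2N$. The predictor $y^0$ has risk $\eta D/n\le2\eta/L\le\alpha$. Let $u$ be uniform on $\{1,\dots,L\}$, and put $\bar K=\frac1L\sum_jK_j$.

We first bound the optimal value. For a positive $b'\in\mathcal B$, choose scores with $\langle\theta,b\rangle=-\epsilon H(b,b')-\ell(y^0,b)$. Then $\Phi_\epsilon(\theta+\ell_y)\le\ell(y,y^0)$, so $F(\theta)\le2\eta D+\epsilon H(b[p],b')$. Letting $b'$ approach $b[p]$ along the segment from the uniform beliefs gives

$$\inf F\le2\eta D+\epsilon H(b[p]).$$

On the other hand, every $\theta$ satisfies

$$F(\theta)\ge\mathbb E\langle\theta,y^0-y\rangle=\eta\,\langle\theta,y^0-b[u]\rangle .$$

Along a minimizing sequence, therefore,

$$\limsup\,\langle\theta,y^0-b[u]\rangle\le2D+\epsilon H(b[p])/\eta. \tag{9}$$

Lemma 1 at temperature $\tau$ gives

$$\langle\theta,y^0\rangle+\tau H(y^0,s)=\Phi_\tau(\theta)\ge\langle\theta,b[u]\rangle+\tau H(b[u]).$$

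Let $b[t]$ be a limit of $s$, as in Lemma 6, and suppose $t_0>0$. By (9) and Lemma 5(b),

$$\tau\kappa D\log(1/t_0)\ge\tau H(b[u])-\epsilon H(b[p])/\eta-2D. \tag{10}$$

Lemma 5(c) gives $H(b[u])\ge\bar K\log L$. We have $\log(L/\eta)=(\tau/\epsilon)\log L-\log A$ and $\log(e/\eta)\le(\tau/\epsilon)m$. So Lemma 5(d) gives

$$\epsilon H(b[p])/\eta\le\tau\bar K\log L-\epsilon\bar K\log A+4\tau\kappa N .$$

The right side of (10) is thus at least $N(\epsilon\log A/k-4\tau\kappa-4)=4\tau\kappa N$. Since $D\le2N$, we conclude that $t_0\le e^{-2}$.

Every limit therefore has $t_0<1/2$, and the stem is eventually labeled $1$. This is wrong with probability at least $1/2$, so the risk is at least $m/(2n)\ge1/(6mL)$. Finally, $L\le2(2A/\alpha)^{\epsilon/\tau}$ and $m=O(\Lambda)$. ∎

Together, the four theorems determine the worst case.

**Corollary 9.** *Fix $q\ge3$, $k\ge2$ and $\kappa\ge4$. Let $W$ be the supremum of $\limsup R(\hat y^\tau)$ over all problems with a $(k,\kappa)$-cover and a baseline of risk at most $\alpha$, and over all minimizing sequences.*

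- *For $0\le\tau\le\epsilon$ we have $W=\Theta(\alpha T)$, with constants that depend only on $q,k,\kappa$.*
- *For fixed $\tau>\epsilon$ we have $W=\Theta(\alpha^{\epsilon/\tau}/\log(1/\alpha))$ as $\alpha\to0$.*

*Both lower bounds are attained by the basic blending algorithm, with $c_r=1$, on pairwise trees of degree three.*

The uniformity in (7) also shows how small the temperature must be. For $\epsilon\le1$, MAP prediction has worst-case risk $O(\alpha)$ exactly when $\epsilon=O(1/\log(1/\alpha))$.

## 5. The cost of decomposition

The loss in Theorem 7 could be blamed on the extended log-loss, or on MAP prediction. We now show that it comes from the decomposition. The exact objective is

$$F_{\rm ex}(w)=\mathbb E\Big[\epsilon\log\sum_{\hat y}\exp\frac{\langle\theta_x,\hat y\rangle+\ell(y,\hat y)}\epsilon-\langle\theta_x,y\rangle\Big].$$

Join two variables when they share a region, and let $\Delta\ge1$ bound the degree of this graph.

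A distribution at mean distance $\alpha n$ from $h$ can have all its atoms as small as $\exp(-\Omega(\alpha n\log(1/\alpha)))$. The uniform distribution on a Hamming sphere is an example. A Markov random field of bounded degree cannot behave in this way, whatever the strength of its potentials.

**Lemma 10.** *Let $\pi$ be a positive distribution that factorizes over cliques of a graph of maximum degree $\Delta$. Let $h$ be any labeling, and put $d=\mathbb E_{Y\sim\pi}\,\ell(h,Y)$. Then there is a labeling $z$ with*

$$\ell(h,z)\le4d\qquad\text{and}\qquad\log\frac1{\pi(z)}\le4d\log(8\Delta q).$$

**Proof:** If $d\le1/2$, take $z=h$. Then $\pi(h)\ge1-d\ge e^{-2d}$.

Otherwise, put $J=\lfloor4d\rfloor$ and write $\operatorname{supp}Y=\{i:Y_i\ne h_i\}$. Draw $Y$ and $Y'$ independently from $\pi$, and let $U=\operatorname{supp}Y\cup\operatorname{supp}Y'$. By Markov's inequality, $|U|\le J$ with probability at least $1/2$.

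Exchange $Y$ and $Y'$ on every connected component of $U$ that does not meet $\operatorname{supp}Y$. Call the resulting pair $(Z,Z')$. A clique meets at most one component of $U$, and $Y=Y'$ outside $U$. Hence $\pi(Z)\pi(Z')=\pi(Y)\pi(Y')$.

The exchange preserves $U$, and afterwards every component of $U$ meets $\operatorname{supp}Z$. A preimage of $(Z,Z')$ is determined by a subset of $U$, so there are at most $2^J$ preimages when $|U|\le J$.

Call a pair $(Z,Z')$ *anchored* if the union $U$ of the two supports has at most $J$ vertices and every component of $U$ meets $\operatorname{supp}Z$. We have shown that anchored pairs have $\pi\otimes\pi$-measure at least $2^{-J-1}$. So for some fixed $Z$, the labelings $Z'$ that form an anchored pair with $Z$ have $\pi$-measure at least $2^{-J-1}$.

We count these labelings. Explore $U$ by breadth-first search from $\operatorname{supp}Z$. At each vertex, record which neighbors are newly discovered members of $U$. The record is a binary string of length $\Delta J$, after padding, with at most $J$ ones. There are thus at most $(e\Delta)^J$ choices of $U$, and at most $(e\Delta q)^J$ choices of $Z'$.

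One of them, $z$, has $\pi(z)\ge\frac12(2e\Delta q)^{-J}$ and $\ell(h,z)\le J$. The bound follows from $d>1/2$ and $2\sqrt2\,e<8$. ∎

**Theorem 11.** *If a baseline has $R(h)\le\alpha$, then every minimizing sequence of $F_{\rm ex}$ satisfies*

$$\limsup R(y_w)\le\big(5+4\epsilon\log(8\Delta q)\big)\,\alpha .$$

**Proof:** Let $\pi_{x,y}$ be the Gibbs distribution in the definition of $F_{\rm ex}$, and let $d_{x,y}$ be its mean distance from $h(x)$. The objective is nonnegative and has a Lipschitz gradient. As in Section 2.2, its derivative along $v$ tends to zero, so $\mathbb E\,d_{x,y}\to nR(h)$.

Apply Lemma 10 to $\pi_{x,y}$ to obtain $z$. Since $y_w$ maximizes the score,

$$0\ge\epsilon\log\pi_{x,y}(y_w)\ge\epsilon\log\pi_{x,y}(z)+\ell(y,y_w)-\ell(y,z).$$

Therefore $\ell(y,y_w)\le\ell(y,h)+4d_{x,y}+4\epsilon\,d_{x,y}\log(8\Delta q)$. Take expectations. ∎

Consider the trees of Theorem 7 with $q=3$, $\tau=0$ and fixed $\epsilon$. Exact learning with vertex and edge features has risk at most $(5+18\epsilon)\alpha$. Blending with the same features, the same data and the same MAP rule has risk $\Omega(\alpha\Lambda/\log\Lambda)$. These trees have $n=\Theta(\Lambda^2/\alpha)$ vertices, so the ratio is $\Omega(\log n/\log\log n)$.

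## 6. Extensions: binary labels

The third label in Section 4 only serves to split mass between two children. Regions of size three can do the same job.

**Theorem 12.** *Theorems 7 and 8 hold for $q=2$ and $k\ge3$, where each switch forms a region with its two children in place of the two edges below it.*

**Proof:** Replace label $2$ by $1$ in every $y^j$. The new triples are supported on $(0,0,0)$, $(1,1,0)$ and $(1,0,1)$. So the belief that a switch is nonzero is again the sum of the corresponding beliefs of its children. A restriction of $y^j$ is still determined by its lowest nonzero vertex, which gives Lemma 5(a). The new label of a switch is a function of the old one, so the entropy bound (d) persists. The distance $D$ and all other steps are unchanged. ∎

For binary pairwise models, such as the denoising grids of Hazan et al. (2012), the zero-temperature lower bound disappears.

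**Theorem 13.** *Let $q=2$ and $k\le2$. Under the hypotheses of Theorem 3,*

$$\limsup R(\hat y^0)\le(5+20\epsilon\kappa)\,\alpha .$$

**Proof:** Fix $(x,y)$ and write $b=b_{x,y}$. Let $b'_r$ be the law of the coordinatewise majority of three independent draws from $b_r$. Majority commutes with marginalization, so $b'\in\mathcal B$. The majority of three points of $\{0,1\}^2$ is one of these points, so $b'_r\le3b_r$.

Put $a_i=1-b_i(h_i)$ and $A_r=\sum_{i\in r}a_i$. Then

$$1-b'_i(h_i)=3a_i^2-2a_i^3\le\min\{3a_i^2,\ \tfrac98a_i\}.$$

For $z\ne h_r$ it follows that $b'_r(z)\le\min\{3A_r^2,\,3b_r(z)\}\le3A_r\sqrt{b_r(z)}$. Hence

$$b'_r(z)\log\frac1{b_r(z)}\le\frac6eA_r .$$

For $z=h_r$ the same expression is at most $3(1-b_r(h_r))\le3A_r$. There are at most three assignments $z\ne h_r$, and $18/e+3<10$. So $H(b',b)\le10\kappa\,\ell(h,b)$.

The prediction beliefs satisfy $\langle\theta,s\rangle\ge\langle\theta,b'\rangle$. Applying Lemma 1 at $s$ and at $b'$ gives

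$$\ell(y,s)\le\ell(y,b')+\epsilon H(b',b)\le\ell(y,h)+\big(\tfrac98+10\epsilon\kappa\big)\ell(h,b).$$

The theorem follows from (2) and (3). ∎

When $k=1$ the prediction does not depend on $\tau$, so Theorem 3 gives the bound $4\alpha$. Thus, for fixed $\epsilon>0$ and $\kappa\ge4$, the rule $\hat y^0$ has a constant-factor guarantee exactly when $k=1$ or $k=q=2$.

## 7. Related work

The temperature family is due to Hazan and Urtasun (2010) and Pletscher et al. (2010). It contains the softmax-margin loss of Gimpel and Smith (2010), and Ping et al. (2014) extend it to hidden variables with two temperatures. The region-wise bound is from Hazan et al. (2012), with covering numbers as in Hazan, Peng and Shashua (2012). The task-loss guarantee in this line of work is that the surrogate dominates the loss. Lemma 2 shows that this gives $O(\alpha(1+\epsilon\log(1/\alpha)))$ in our setting. Theorems 3 and 7 replace it by the exact order, and Theorem 11 removes the logarithm for exact learning. Domke (2013) bounds the additive gap between smoothed and unsmoothed objectives, which does not vanish with $\alpha$.

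Inconsistency of margin-based structured losses is well known (Liu, 2007; McAllester, 2007; Nowak-Vila et al., 2022; Mao et al., 2023; Fei and Luo, 2026). Nowak-Vila et al. (2019) observe that MAP decoding of a CRF is not calibrated in general, and they calibrate it by decoding from marginals. These works decide whether the Bayes risk is attained. We determine by how much it can be missed. Our use of the score $-\ell_h$ and the resulting term $2\alpha$ follow the familiar computation for the hinge loss with a metric, which appears in Nowak-Vila et al. (2022) and Fei and Luo (2026).

The closest conceptual predecessor is Wainwright (2006), who shows that estimating and predicting with the same convex relaxation lets their errors partly cancel. His performance bounds concern squared error under a Gaussian mixture observation model. Kulesza and Pereira (2007) show that incompatible learning and inference procedures can fail, and Finley and Joachims (2008) and Meshi et al. (2016) study training with linear programming relaxations. Our lower bounds have a different source, since the relaxation is tight on trees and only the entropy is approximated. To our knowledge, tight risk bounds in terms of the two temperatures, and the separation in Section 5, are new.

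Several proof devices are borrowed. Exchanging two samples on clusters is a classical operation for Markov fields (van den Berg, 1993; Sheffield, 2005). The closure of binary Boolean relations under majority goes back to Schaefer (1978). Průša and Werner (2015) use three-label pairwise constraints to add and halve beliefs, as our switches do.

## 8. Conclusion and Discussion

We have determined the worst-case Hamming risk of the decomposed extended log-loss at every prediction temperature. No choice of bounded regions and positive, bounded covering numbers improves the rates. Colder prediction costs a nearly logarithmic factor and hotter prediction costs a polynomial one. This is the asymmetry that Hazan et al. observed experimentally, although our examples are worst-case constructions and are not a model of their data. The practical consequence is to predict from the beliefs at the learning temperature. This uses the same message passing as learning, and its limiting risk is at most four times that of any baseline in the feature span.

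Hazan et al. also ask how $\epsilon$ and $C$ act when the loss is nonzero. Our results answer this for the worst-case risk in the large-sample limit: the rates do not depend on $C$, and they depend on $\epsilon$ through (7) and the exponent $\epsilon/\tau$. We have not analyzed their interaction at finite sample sizes, and we have not optimized the constants. It also remains open whether hotter prediction attains the rate of Theorem 8 on binary pairwise models, and what the rates are for concave entropies with mixed signs, such as the tree-reweighted ones.

## References

- J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 1993.
- J. Domke. Structured learning via logistic regression. *NIPS*, 2013.
- J. Fei and J. Luo. Common geodesics do not guarantee Fisher consistency of the structured SVM: minimal counterexamples and a tree-metric classification. arXiv:2608.27203, 2026.
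- T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. *ICML*, 2008.
- K. Gimpel and N. Smith. Softmax-margin CRFs: training log-linear models with cost functions. *NAACL*, 2010.
- T. Hazan, J. Peng and A. Shashua. Tightening fractional covering upper bounds on the partition function for high-order region graphs. *UAI*, 2012.
- T. Hazan, A. Schwing, D. McAllester and R. Urtasun. Blending learning and inference in structured prediction. arXiv:1210.2346, 2012.
- T. Hazan and R. Urtasun. A primal-dual message-passing algorithm for approximated large scale structured prediction. *NIPS*, 2010.
- A. Kulesza and F. Pereira. Structured learning with approximate inference. *NIPS*, 2007.
- Y. Liu. Fisher consistency of multicategory support vector machines. *AISTATS*, 2007.
- A. Mao, M. Mohri and Y. Zhong. Structured prediction with stronger consistency guarantees. *NeurIPS*, 2023.
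- D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*, 2007.
- O. Meshi, M. Mahdavi, A. Weller and D. Sontag. Train and test tightness of LP relaxations in structured prediction. *ICML*, 2016.
- A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
- A. Nowak-Vila, A. Rudi and F. Bach. On the consistency of max-margin losses. *AISTATS*, 2022.
- W. Ping, Q. Liu and A. Ihler. Marginal structured SVM with hidden variables. *ICML*, 2014.
- P. Pletscher, C. S. Ong and J. Buhmann. Entropy and margin maximization for structured output learning. *ECML*, 2010.
- D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE TPAMI*, 2015.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- S. Sheffield. Random surfaces. *Astérisque* 304, 2005.
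- M. Wainwright. Estimating the "wrong" graphical model: benefits in the computation-limited setting. *JMLR*, 2006.
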